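\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\allowdisplaybreaks

\begin{document}

\title{Limits of Rate Allocation in Cache Updating Systems: Serial Caches Are Easy, Parallel Users Are Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source holds $n$ files that change at known Poisson rates. Caches and users refresh their copies by Poisson requests, each under a total rate budget, in order to maximize the binary freshness at the users. Bastopcu and Ulukus posed this nonconvex problem for $m$ caches in series and for one cache serving many users, and proposed alternating maximization. We ask how far their solution can be improved within this model. First, for a fixed number $m\geq1$ of serial caches and distinct change rates, we show that alternating maximization started from uniform rates loses a factor of $\Theta(n^{m/(m+2)})$ in the worst case. Next, we recover this entire loss: for any number of serial caches, we find rates within $\varepsilon$ of the global optimum in time polynomial in the input length and $\log(1/\varepsilon)$. Finally, we prove that, unless $\mathrm P=\mathrm{NP}$, no such algorithm exists for one cache when the number of users is part of the input. This hardness concerns exponentially small $\varepsilon$, and it needs neither file weights nor storage constraints.
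\end{abstract}

\section{Introduction}

Cached copies of time sensitive content are useful only while they agree with the original. Binary freshness, the fraction of time for which a copy is up to date, measures this directly. It has been used in web crawling \cite{Cho03,Azar18}, caching systems \cite{BU21,BU20}, relay networks \cite{Kaswan21} and gossip networks \cite{Gossip21}.

In this work, we study the rate allocation problems of Bastopcu and Ulukus \cite{BU21}. In their model, the freshness of a file is a product with one factor for each hop. The total freshness is therefore concave in the rates of any one node, but not in all rates together. Reference \cite{BU21} optimizes one node at a time, and points out that the result need not be globally optimal. This leaves two questions: how much freshness can be lost in this way, and whether the loss can be recovered efficiently.

Besides \cite{BU21}, the closest works are the following. The one-hop problem is convex and is solved in \cite{Cho03,Azar18}. Reference \cite{Kaswan21} builds a policy for parallel relays from an optimal solution of the single cache problem, and computes that solution by alternating maximization. NP-hardness results for freshness-aware caching such as \cite{Ahani19,Yu22} rely on discrete decisions about which files to store, which are absent here. Our problems are also related to resource allocation with S-shaped returns \cite{Ginsberg74,Bobtcheff08,Agrali09}. For a single resource, it is classical that at most one activity operates in its convex range, and that the problem is NP-hard when the return curves can be chosen freely. We borrow two ideas from that literature: isolating one exceptional activity, and encoding a binary choice by two points with a common tangent. Neither idea suffices here. The serial system has arbitrarily many resources, so that even one exceptional file leaves a nonconvex problem of high dimension. In the multi-user system we cannot choose the return curves, since each file and each user is described by a single number.

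In this paper, we first find the worst case loss of alternating maximization from uniform rates, for $m$ serial caches and distinct change rates (Theorem~\ref{thm:am}). For fixed $m$ it is $\Theta(n^{m/(m+2)})$, so it grows as $n^{1/3}$ already with one cache and one user. We then solve the serial problem to additive error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$, with $m$ part of the input (Theorem~\ref{thm:serial}). The main step reduces the problem to a function of one variable, and shows through a third order identity that this function is first convex and then concave on the range that matters. Finally, we show that the same accuracy is NP-hard to reach for one cache and an unbounded number of users (Theorem~\ref{thm:hard}). We know of no published algorithm with this accuracy, and of no published hardness proof, for these problems.

\section{System Model and Problem Formulation}\label{sec:model}

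We use the model of \cite{BU21}. File $i$ changes at the source as a Poisson process of rate $\lambda_i$, and we label the files so that $0<\lambda_1\leq\dots\leq\lambda_n$. Each node copies each file from its parent at the times of an independent Poisson process, and transfers are instantaneous. By \cite{BU21}, if the request rates for file $i$ along the path from the source to a user are $c_{1i},\dots,c_{hi}$, then its average freshness at that user is $\prod_{r=1}^h c_{ri}/(c_{ri}+\lambda_i)$.

The serial system has $h=m+1\geq2$ nodes. Nodes $1,\dots,m$ are the caches and node $h$ is the user. With budgets $C_r>0$, the problem is
\begin{align}
\max_{c_{ri}\geq0}\quad \sum_{i=1}^n\prod_{r=1}^h\frac{c_{ri}}{c_{ri}+\lambda_i}
\qquad\mbox{s.t.}\quad \sum_{i=1}^n c_{ri}\leq C_r,\quad r=1,\dots,h.\label{serial}
\end{align}
The multi-user system has one cache and $d$ users, and the problem is
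\begin{align}
\max_{c_i,u_{ki}\geq0}\quad \sum_{k=1}^d\sum_{i=1}^n\frac{u_{ki}}{u_{ki}+\lambda_i}\frac{c_i}{c_i+\lambda_i}
\qquad\mbox{s.t.}\quad \sum_{i=1}^n c_i\leq C,\quad \sum_{i=1}^n u_{ki}\leq U_k\ \mbox{ for all }k.\label{multi}
\end{align}
We write $F^*$ for the optimal value of either problem. In statements about running time, all data are rational numbers written in binary. Inequalities between vectors are coordinatewise.

We begin with the shape of the optimal solutions of (\ref{serial}).

\section{Structure of the Optimal Policy for Serial Caches}\label{sec:structure}

Let $x_{ri}=c_{ri}/\lambda_i$ and $x_i=(x_{1i},\dots,x_{hi})$. For a vector $x\geq0$ in $\mathbb R^h$, define
\begin{align}
f(x)=\prod_r\frac{x_r}{1+x_r},\qquad s_r=\frac1{1+2x_r},\qquad \sigma(x)=\sum_r s_r,\qquad \mathcal H=\{x:\sigma(x)\leq1\}.
\end{align}
Problem (\ref{serial}) maximizes $\sum_if(x_i)$ subject to $\sum_i\lambda_ix_{ri}\leq C_r$. The set $\mathcal H$ is closed under increasing coordinates. Its points satisfy $4x_rx_\ell\geq1$ for $r\neq\ell$, because $s_r+s_\ell\leq1$.

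We call file $i$ \emph{served} if $f(x_i)>0$. For served files, the KKT conditions read
\begin{align}
x_{ri}(1+x_{ri})=\frac{f(x_i)}{\lambda_i\beta_r},\label{kkt}
\end{align}
where $\beta_r>0$ is the multiplier of the $r$th budget. Hence all served files lie on one increasing curve $x(\tau)$, given by $x_r(1+x_r)=e^\tau/\beta_r$, which we call the \emph{price curve}. Along it,
\begin{align}
\frac{d\ln x_r}{d\tau}=\frac{1+x_r}{1+2x_r}\in(0,1),\qquad \frac{d\ln f}{d\tau}=\sigma.\label{curve}
\end{align}
The function $\chi(\tau)=\ln f(x(\tau))-\tau$ is strictly concave, with $\chi'=\sigma-1$. By (\ref{kkt}), the position $\tau_i$ of a served file satisfies $\chi(\tau_i)=\ln\lambda_i$.

The first lemma shows that the problem is convex as long as the files stay in $\mathcal H$.

\begin{lemma}\label{lem:concave}
The set $\mathcal H$ is convex, and $f$ is strictly concave on it. The Hessian of $f$ is negative definite wherever $\sigma<1$.
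\end{lemma}

\begin{Proof}
For a direction $v\neq0$, let $g_r=v_r/(x_r(1+x_r))$. The second derivative of $f$ along $v$ is $f\cdot[(\sum_rg_r)^2-\sum_rg_r^2/s_r]$. By Cauchy--Schwarz, this is at most $-f\cdot(1-\sigma)\sum_rg_r^2/s_r$. Since $\sigma$ is strictly convex, $\sigma<1$ on the open segment between any two points of $\mathcal H$.
\end{Proof}

The next lemma shows that every served file except the last lies well inside $\mathcal H$.

\begin{lemma}\label{lem:structure}
There are an optimal policy and an index $k$ such that $x_1\geq\dots\geq x_k>0$, $x_i=0$ for $i>k$, and $\sigma(\frac34x_i)<1$ for $i<k$.
\end{lemma}

\begin{Proof}
Take an optimal policy and set the rates of unserved files to zero. By (\ref{kkt}), the vectors $x_i$ are totally ordered. Reassigning the larger vectors to the smaller $\lambda_i$ keeps the objective and increases no sum $\sum_i\lambda_ix_{ri}$. This gives the ordering.

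Suppose $k\geq2$, and write $x=x_{k-1}$ and $x'=x_k$. Moving all rates of file $k$ to file $k-1$ raises $x$ to at least $x+x'$. Thus, optimality gives $f(x+x')\leq f(x)+f(x')$. With $q_r=1/(1+x_r+x_r')$, we have
\begin{align*}
\frac{f(x+x')}{f(x)}=\prod_r\Big(1+q_r\frac{x_r'}{x_r}\Big)=:1+P,\qquad
\frac{f(x+x')}{f(x')}=\prod_r\Big(1+q_r\frac{x_r}{x_r'}\Big)=:1+P',
\end{align*}
and the inequality becomes $PP'\leq1$. Expanding the products and applying Cauchy--Schwarz gives $PP'\geq(\prod_r(1+q_r)-1)^2$. Since $x'\leq x$, we have $q_r\geq s_r=1/(1+2x_r)$, so that $\sum_r\ln(1+s_r)\leq\ln2$. By Jensen's inequality for the density $1/(v\ln2)$ on $[1,2]$,
\begin{align*}
\ln(1+s_r)=\int_1^2\frac{1}{1+2x_r/v}\,\frac{dv}{v}\geq\frac{\ln2}{1+x_r/\ln2}>\frac{\ln2}{1+\frac32x_r}.
\end{align*}
Summing over $r$ gives $\sigma(\frac34x_{k-1})<1$, and the ordering extends this to all $i<k$.
\end{Proof}

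We next use this structure to measure the loss of alternating maximization.

\section{Worst Case of Alternating Maximization for Serial Caches}\label{sec:am}

As in the experiments of \cite{BU21}, we start from $c_{ri}=C_r/n$ and optimize nodes $1,\dots,h$ cyclically. With $\pi_{ri}=\prod_{\ell\neq r}x_{\ell i}/(1+x_{\ell i})$, the step at node $r$ is the threshold rule of \cite{BU21},
\begin{align}
x_{ri}=\Big(\sqrt{\frac{\pi_{ri}}{\beta_r\lambda_i}}-1\Big)^+,\label{step}
\end{align}
where $\beta_r$ makes the budget tight. The objective never decreases, and we denote its limit by $A$.

Equal change rates give a trivial bad example. If all $\lambda_i$ and $C_r$ equal $1$, then the uniform start never moves and $A=n/(n+1)^h$, while $F^*\geq2^{-h}$. To exclude this effect of exact symmetry, we assume distinct rates.

\begin{theorem}\label{thm:am}
For $m\geq1$ and $n\geq2$, over all instances of (\ref{serial}) with distinct $\lambda_i$,
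\begin{align}
\frac1e\left\lfloor\frac{(n-1)^{m/(m+2)}}{3(m+1)}\right\rfloor\ \leq\ \sup\frac{F^*}{A}\ \leq\ 612\,n^{m/(m+2)}.
\end{align}
The lower bound holds on a nonempty open set of instances.
\end{theorem}

\begin{Proof}
For the lower bound, let $B=\frac13(n-1)^{m/(m+2)}$. We may assume $B\geq h$. Take $C_r=B$ for all $r$, $\lambda_1=\frac14$, and $\lambda_i=1$ for $i\geq2$. Serving $\lfloor B/h\rfloor$ of the latter files with $x_{ri}=h$ shows that $F^*>\lfloor B/h\rfloor/e$.

The iteration treats files $2,\dots,n$ alike, so $x_{r2}\leq B/(n-1)$, and it preserves $x_1\geq x_2$. After a step at node $r$, either $x_{r1}=4B$, or (\ref{step}) gives $1+x_{r1}\geq2(1+x_{r2})$. In both cases $x_{r1}\geq1$. At the first step of the user, we therefore have $\pi_{h1}\geq2^{-m}$ and $\pi_{hi}\leq(B/(n-1))^m=3^{-m}/(9B^2)$ for $i\geq2$. Hence
\begin{align}
\frac{\pi_{h1}\lambda_1}{(B+\lambda_1)^2}\geq\frac{4\cdot2^{-m}}{25B^2}>\frac{\pi_{hi}}{\lambda_i},\qquad i\geq2.\label{kill}
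\end{align}
That is, the marginal value of file $1$ at the full budget exceeds that of any other file at rate zero. The user drops all other files. By (\ref{step}), they never return, so $A<1$. The first $m$ steps depend continuously on the data and (\ref{kill}) is strict, so the same holds for all nearby instances.

For the upper bound, note from (\ref{step}) that $x_1\geq\dots\geq x_n$ at all times. Take a limit point of the policies at the starts of the cycles. Where the objective is positive, each step is a continuous map that returns a unique maximizer. The steps cannot raise the objective of the limit point above $A$, so each of them fixes it. Thus the limit point satisfies (\ref{kkt}), serves files $1,\dots,k$ for some $k$, and gives zero rates to the others. For $i<k$, we have $\tau_i\geq\tau_k$ and $\chi(\tau_i)<\chi(\tau_k)$. Hence $\chi'(\tau_i)<0$ and $x_i\in\mathcal H$.

Let node $o$ have the largest multiplier. It has the smallest rate for every file, so $B:=C_o$ is the smallest budget. By (\ref{kkt}), and since $f(x_i)\leq\min\{1,c_{oi}/\lambda_i\}$ in any policy,
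\begin{align}
\beta_oB=\sum_i\frac{f(x_i)}{1+x_{oi}}\leq A,\qquad F^*\leq\ell+\frac{B}{\lambda_{\ell+1}}\quad\mbox{for }0\leq\ell<n.\label{simple}
\end{align}
If $x_i\in\mathcal H$, then $s_{ri}\leq\frac12$ for $r\neq o$. Since $x/(1+x)=(1-s)/(1+s)\geq9^{-s}$ for $0\leq s\leq\frac12$, this gives $\pi_{oi}\geq\frac19$. Let $1,\dots,J$ be the files with $x_i\in\mathcal H$ and $x_{oi}\geq1$, so that $J\leq18A$.

If $J<n$ and $x_{J+1}\in\mathcal H$, then $\beta_o\lambda_{J+1}=\pi_{o,J+1}/(1+x_{o,J+1})^2\geq\frac1{36}$, and (\ref{simple}) gives $F^*\leq54A$. Otherwise $k\leq J+1$. If moreover $J=0$, then file $1$ receives all budgets and still lies outside $\mathcal H$, so $A=F^*$ by Lemma~\ref{lem:structure}. We are left with $k\leq2J\leq36A$, and it suffices to prove $F^*\leq17k\,n^{m/(m+2)}$. This is clear if $k=n$.

Let $j=k+1$, $R=\min\{n,B/\lambda_j\}$ and $\xi=R/(8n)$. All coordinates of $x_j$ start above $\xi$ and vanish at the limit point. Consider the first step that makes one of them, say $x_{rj}$, smaller than $\xi$. In this step, $\pi_{rj}\geq(\xi/2)^m$ and $\beta_r\geq\pi_{rj}/(4\lambda_j)$. A file $i\geq j$ receives a positive rate only if $\lambda_i<\pi_{ri}/\beta_r\leq4\lambda_j$, so these files receive at most $4n\lambda_j\xi=R\lambda_j/2$ in total. Each file $i\leq k$ receives at most $\sqrt{\lambda_j/\beta_r}\leq2\lambda_j(16n/R)^{m/2}$. Since the rates add up to $C_r\geq R\lambda_j$, we get $R\leq4k(16n/R)^{m/2}$. Therefore $R\leq16k\,n^{m/(m+2)}$, and $F^*\leq k+R$ completes the proof.
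\end{Proof}

The lower bound uses only that the start treats files $2,\dots,n$ alike and has $x_1\geq x_2>0$. It therefore also applies if the iteration starts from the $\lambda$-proportional or the $\lambda$-inverse policy of \cite{BU21}. The following section gives a method that avoids this loss.

\section{Global Freshness Maximization for Serial Caches}\label{sec:serial}

We use two kinds of convex programs over $x_1,\dots,x_k$, both subject to the budgets:
\begin{align}
\mathsf P_k:&\quad\max\ \sum_{i\leq k}f(x_i) &&\mbox{s.t. } x_1,\dots,x_k\in\mathcal H,\\
\mathsf P_k(t):&\quad\max\ \sum_{i<k}f(x_i)+t\ln\frac{f(x_k)}{t}+t &&\mbox{s.t. } x_1,\dots,x_{k-1}\in\mathcal H,\ x_k>0,
\end{align}
where $t>0$. Their objectives are strictly concave, by Lemma~\ref{lem:concave} and the strict concavity of $\ln f$.

Fix $x^*$ and $k$ as in Lemma~\ref{lem:structure}. If $k=1$, the optimum gives everything to file $1$. If $x_k^*\in\mathcal H$, it solves $\mathsf P_k$. Until Theorem~\ref{thm:serial}, we consider the remaining case, $k\geq2$ and $x_k^*\notin\mathcal H$, and we write $j=k-1$.

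Let $\Phi(t)$ be the value of $\mathsf P_k(t)$, and let $x_i=x_i(t)$ be its solution. This solution is unique, and hence continuous in $t$. Since $t\ln(z/t)+t\leq z$, the objective of $\mathsf P_k(t)$ never exceeds the freshness of the policy. Hence $\Phi(t)\leq F^*$, with equality at $t^*=f(x_k^*)$, where the solution is $x^*$. It remains to maximize $\Phi$. Let $y=\ln f(x_k)$, and let a dot denote $t\,d/dt$. By the envelope theorem,
\begin{align}
\Phi'=y-\ln t,\qquad\mbox{and so}\qquad t\Phi''=\dot y-1\quad\mbox{wherever $y$ is differentiable}.\label{envelope}
\end{align}

Let $w_i=f(x_i)$ for $i<k$, $w_k=t$, and $\sigma_i=\sigma(x_i)$. We call $t$ \emph{regular} if $\sigma_i<1$ and $w_i>t$ for all $i<k$. The regular values form an open set. On it, only the budget constraints are active and the Hessian is negative definite, so the solution is smooth in $t$ and satisfies
\begin{align}
x_{ri}(1+x_{ri})=\frac{w_i}{\lambda_i\beta_r},\qquad i\leq k.\label{kktw}
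\end{align}
The files again lie on a price curve, at $\tau_i=\ln(w_i/\lambda_i)$. For $i<k$ we have $\chi(\tau_i)=\ln\lambda_i$ and $\chi'(\tau_i)<0$, while $w_j>t$ gives $\tau_j>\tau_k$. Hence
\begin{align}
x_1\geq\dots\geq x_j>x_k,\qquad s_{ri}\leq s_{rj}<s_{rk}\quad\mbox{for }i<k.\label{order}
\end{align}
Define $\theta_i=\dot w_i/w_i$, $b_r=\dot\beta_r/\beta_r$ and $g_{ri}=\dot x_{ri}/(x_{ri}(1+x_{ri}))$, so that $\theta_k=1$. Differentiating (\ref{kktw}), the budgets and $\ln f(x_i)$ gives
\begin{align}
g_{ri}=s_{ri}(\theta_i-b_r),\qquad \sum_{i\leq k}w_ig_{ri}=0,\qquad
\sum_rg_{ri}=\begin{cases}\theta_i,&i<k,\\ \dot y,&i=k.\end{cases}\label{linear}
\end{align}

The next lemma determines the directions in which the files move.

\begin{lemma}\label{lem:signs}
At a regular $t$, we have $\theta_j<b_r<1$ for all $r$. If also $\dot y\leq1$, then $b_r>0$ for all $r$, and $-1<\theta_i<0$ for all $i<k$.
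\end{lemma}

\begin{Proof}
By (\ref{linear}), $\theta_i=-\sum_rs_{ri}b_r/(1-\sigma_i)$ for $i<k$. Keeping $s_{ri}$ and $w_i$ fixed, we regard this as a definition of $\theta_i$ for any $b\in\mathbb R^h$. For $0<\alpha\leq1$, let $b=b(\alpha)$ minimize the strictly convex quadratic
\begin{align*}
t\sum_rs_{rk}(1-b_r)^2+\alpha\sum_{i<k}w_i\Big[\sum_rs_{ri}b_r^2+(1-\sigma_i)\theta_i^2\Big].
\end{align*}
The minimizer is continuous in $\alpha$ and is characterized by
\begin{align}
ts_{rk}(1-b_r)+\alpha\sum_{i<k}w_is_{ri}(\theta_i-b_r)=0,\qquad r=1,\dots,h.\label{average}
\end{align}
For $\alpha=1$ this is (\ref{linear}). Let $v(\alpha)=\sum_rs_{rk}(1-b_r)$. Multiplying (\ref{average}) by $b_r$ and summing shows that the minimum equals $tv(\alpha)$. The minimum is nondecreasing in $\alpha$, so $v(\alpha)\leq v(1)=\dot y$. Summing (\ref{average}) itself gives
\begin{align}
\alpha\sum_{i<k}w_i\theta_i=-tv(\alpha).\label{sumtheta}
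\end{align}

By (\ref{average}), each $b_r$ is an average of $1,\theta_1,\dots,\theta_j$ with positive weights. As $\alpha\to0$, all $b_r$ tend to $1$. Hence $\theta_i<0<b_r<1$ for small $\alpha$ and all $i<k$. Now suppose that $\theta_j\leq b_r\leq1$ for all $r$ at some $\alpha$. Then $\theta_j=\sum_rs_{rj}(\theta_j-b_r)\leq0$, and by (\ref{order}), for $i<k$,
\begin{align*}
(1-\sigma_i)(\theta_i-\theta_j)&=\sum_r(s_{rj}-s_{ri})(b_r-\theta_j)\geq0,\\
(1-\sigma_i)(1-\theta_i)&=1-\sum_rs_{ri}(1-b_r)\geq(1-\sigma_j)(1-\theta_j)>0.
\end{align*}
Thus $\theta_j\leq\theta_i<1$, and averaging gives $\theta_j<b_r<1$. The weak inequalities imply the strict ones, so by continuity the strict ones hold up to $\alpha=1$.

If $\dot y\leq1$, we argue in the same way. Whenever $b\geq0$, we have $\theta_i\leq0$ for $i<k$, and by (\ref{sumtheta}),
\begin{align*}
ts_{rk}+\alpha\sum_{i<k}w_is_{ri}\theta_i\geq t\big(s_{rk}-s_{rj}v(\alpha)\big)>0.
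\end{align*}
Then (\ref{average}) gives $b>0$. Hence $b>0$ and $\theta_i<0$ at $\alpha=1$. Finally, (\ref{sumtheta}) gives $w_i|\theta_i|\leq t<w_i$.
\end{Proof}

The following lemma is the main step. It shows that, on an interval of regular values, $\Phi$ stays concave once it has become concave.

\begin{lemma}\label{lem:third}
If $t$ is regular and $\dot y\leq1$, then $\ddot y<0$.
\end{lemma}

\begin{Proof}
We have $\dot s_{ri}=-\frac12(1-s_{ri}^2)g_{ri}$. Differentiating $g_{ri}/s_{ri}=\theta_i-b_r$ gives
\begin{align*}
\frac{\dot g_{ri}}{s_{ri}}+\frac12(\theta_i-b_r)^2-\frac12g_{ri}^2=\dot\theta_i-\dot b_r.
\end{align*}
We multiply by $w_ig_{ri}$ and sum over $r$ and $i$. By (\ref{linear}), the right side becomes $\sum_{i<k}w_i\theta_i\dot\theta_i$. Differentiating the middle identity in (\ref{linear}) gives $\sum_iw_i\dot g_{ri}=-\sum_iw_i\theta_ig_{ri}$, so the first term on the left becomes
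\begin{align*}
\sum_{r,i}w_i(\theta_i-b_r)\dot g_{ri}=\sum_{i<k}w_i\theta_i\dot\theta_i+t\ddot y+\sum_{r,i}w_ig_{ri}\theta_ib_r.
\end{align*}
The terms with $\theta_ib_r$ cancel, and those with $b_r^2$ vanish by (\ref{linear}). What remains is $2t\ddot y=\sum_{r,i}w_i(g_{ri}^3-\theta_i^2g_{ri})$. With $g_i=(g_{1i},\dots,g_{hi})$ and $E(g)=(\sum_rg_r)^3-\sum_rg_r^3$, this is
\begin{align}
2t\ddot y=\sum_{i<k}w_iE(-g_i)-tE(g_k)-t\dot y(1-\dot y^2).\label{third}
\end{align}
By Lemma~\ref{lem:signs}, $g_k>0$ and $g_i<0$ for $i<k$. In particular, $0<\dot y\leq1$. As $h\geq2$, $E$ is a nonzero homogeneous cubic with nonnegative coefficients, so it is positive and superadditive on positive vectors. Since $g_k=\sum_{i<k}(w_i/t)(-g_i)$ and $w_i>t$,
\begin{align*}
tE(g_k)\geq\sum_{i<k}\Big(\frac{w_i}{t}\Big)^2w_iE(-g_i)>\sum_{i<k}w_iE(-g_i).
\end{align*}
Hence the right side of (\ref{third}) is negative.
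\end{Proof}

We also need the regular values to extend beyond $t^*$ by a constant factor.

\begin{lemma}\label{lem:shape}
Every $t\in(0,1.1t^*]$ is regular. On this interval, $\Phi$ is convex up to some point of $[0,t^*]$ and concave after it.
\end{lemma}

\begin{Proof}
Since $\frac34x_j^*\in\mathcal H$ and $x_k^*\notin\mathcal H$, (\ref{curve}) shows that $\tau_j-\tau_k>\ln\frac43$ on the price curve of $x^*$. It also shows that $x(\tau)\leq\frac43x_k^*$, and so $\sigma>\frac34$, on $[\tau_k,\tau_k+\ln\frac43]$. Therefore $f(x_j^*)/t^*>(4/3)^{3/4}>1.21$, and $t^*$ is regular.

Let $(t',t'')$ be the maximal regular interval containing $t^*$. On it, $x_j$ decreases with $t$ by Lemma~\ref{lem:signs}. If $t'>0$, then $x_i(t')\geq x_j^*$ for all $i<k$, which makes $t'$ regular. Hence $t'=0$.

As $t^*$ maximizes $\Phi$, (\ref{envelope}) gives $\dot y\leq1$ there. By Lemma~\ref{lem:third}, once $\dot y\leq1$ holds, it holds up to $t''$. This gives the claimed shape on $(0,t'')$. On $[t^*,t'')$, Lemma~\ref{lem:signs} gives $\dot x_{rj}/x_{rj}>\theta_j-b_r>-2$ and $\theta_j-1>-2$. If $t''\leq1.1t^*$, then integrating these bounds gives $x_j(t'')\geq x_j^*/1.21>\frac34x_j^*$ and $w_j(t'')>t''$. This makes $t''$ regular, a contradiction.
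\end{Proof}

We now describe the overall method. Let $0<\varepsilon\leq\frac12$ and $\eta=\varepsilon/5$. Each program is solved to additive accuracy $\eta$. For $\mathsf P_k(t)$, this gives a number $\hat\Phi(t)\in[\Phi(t)-\eta,\Phi(t)]$ and a feasible policy with freshness at least $\hat\Phi(t)$.
\begin{enumerate}
\item Record the policy that gives all budgets to file $1$, and solve $\mathsf P_k$ for $k=1,\dots,n$.
\item For each $k\geq2$ and each interval $[1.1^{-\ell-1},1.1^{-\ell}]$, $\ell=0,1,\dots$, that meets $[\varepsilon/2,1]$, repeat the following until the length of the interval is at most $\varepsilon/2$, and at least once. Solve $\mathsf P_k(t)$ at the points $t_0<t_1<t_2<t_3$ that divide the interval into thirds. If
\begin{align}
\hat\Phi(t_1)>\hat\Phi(t_2)+\eta\quad\mbox{and}\quad2\hat\Phi(t_1)>\hat\Phi(t_0)+\hat\Phi(t_2)+2\eta,\label{test}
\end{align}
keep $[t_0,t_2]$. Otherwise, keep $[t_1,t_3]$.
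\item Return the best policy found.
\end{enumerate}

\begin{theorem}\label{thm:serial}
This method returns a feasible policy for (\ref{serial}) with freshness at least $F^*-\varepsilon$. It solves $O(n\log^2(1/\varepsilon))$ convex programs. Its running time is polynomial in the input length and $\log(1/\varepsilon)$, with $n$ and $m$ both part of the input.
\end{theorem}

\begin{Proof}
Step 1 suffices if $k=1$ or $x_k^*\in\mathcal H$. It also suffices if $t^*<\varepsilon/2$, since the value of $\mathsf P_{k-1}$ is at least $F^*-t^*$. Otherwise, follow a search with the correct $k$ whose initial interval contains $t^*$. Lemma~\ref{lem:shape} applies on this interval.

If (\ref{test}) holds, then the mean slope of $\Phi$ on $[t_1,t_2]$ is negative and smaller than that on $[t_0,t_1]$. Since $\Phi'$ first increases and then decreases, $\Phi'<0$ on $[t_2,t_3]$, so $t^*$ is kept. Suppose that (\ref{test}) fails and $t^*$ is discarded. Concavity on $[t^*,t_3]$ gives $F^*\leq2\Phi(t_1)-\Phi(t_2)$. As (\ref{test}) fails, this is at most $\max\{\Phi(t_1)+2\eta,\Phi(t_0)+4\eta\}$, so a policy within $5\eta$ of $F^*$ has already been found. If $t^*$ is never discarded, let $t$ be an endpoint of the last interval. Evaluating the objective of $\mathsf P_k(t)$ at $x^*$ gives $\Phi(t)\geq F^*-(t-t^*)^2/t^*\geq F^*-\varepsilon/2$.

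For the running time, we use the ellipsoid method \cite{GLS88}. Given polynomial time separation and gradient oracles, it finds an $\eta$-optimal feasible point in polynomial time, provided that the feasible set has at most exponential radius and the $\eta/2$-optimal points contain a ball of at least inverse exponential radius. Here feasibility can be tested exactly, the gradients are rational, and $x_{ri}\leq C_r/\lambda_1$. For the correct $k\geq2$, let $z=\lambda_1x_1^*/(8\lambda_k)$ and consider the box
\begin{align*}
\tfrac34x_i^*\leq x_i\leq\tfrac78x_i^*\quad(i<k),\qquad x_k^*+\tfrac12z\leq x_k\leq x_k^*+z.
\end{align*}
By Lemma~\ref{lem:structure}, it is feasible for $\mathsf P_k(t)$, for $\mathsf P_k$ when $x_k^*\in\mathcal H$, and, without its last factor, for $\mathsf P_{k-1}$. Its sides are at least inverse exponential, because $4x_rx_\ell\geq1$ on $\mathcal H$, and the objectives are polynomially bounded on it. Shrinking the box toward the maximizer gives the required ball. All other programs are stopped after the same number of steps, and a search is abandoned if no feasible point is found.
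\end{Proof}

We show next that Theorem~\ref{thm:serial} has no counterpart for (\ref{multi}), unless $\mathrm P=\mathrm{NP}$.

\section{Hardness of Freshness Maximization for Multiple Users}\label{sec:hard}

We reduce from subset sum. Since the files cannot be given individual return curves, we use the budgets of the users to create one common cost curve with many double tangents. Each double tangent gives one file a binary choice, but this choice disturbs the budgets of many users. We therefore group the choices in threes, so that the disturbances cancel for every user and remain only for the cache. Auxiliary symbols in this section are independent of those in the previous sections.

We first pass to a limit in which the files are nearly identical, the cache is fast and the users are slow. Given real numbers $a_i$, $\mu_k>0$ and $X>0$, let $Q^*$ be the minimum of
\begin{align}
Q(y)=\sum_{k,i}y_{ki}^2+2\sum_ia_iY_i+\frac{2S^2}{X},\qquad Y_i=\sum_ky_{ki},\quad S=\sum_i\sqrt{Y_i},\label{Q}
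\end{align}
over all $y_{ki}\geq0$ with $\sum_iy_{ki}=\mu_k$. We call $y_{ki}$ the flow from user $k$ to file $i$.

\begin{lemma}\label{lem:limit}
Let $R\geq2$ bound $n,d,|a_i|,\mu_k,X$ and $1/X$. In (\ref{multi}), take $\lambda_i=1+2\vartheta a_i$, $U_k=\vartheta\mu_k$ and $C=X/(2\vartheta)$. There is an absolute constant $c$ such that, for $0<\vartheta\leq R^{-c}$,
\begin{align}
\Big|F^*-\vartheta\sum_k\mu_k+\vartheta^2Q^*\Big|\leq\vartheta^3R^c.
\end{align}
\end{lemma}

\begin{Proof}
We may assume that the users exhaust their budgets, so that $u_{ki}=\vartheta y_{ki}$ with $y$ feasible for (\ref{Q}). With $W_i=\sum_ku_{ki}/(u_{ki}+\lambda_i)$, the objective of (\ref{multi}) is $\sum_iW_i-\sum_iW_i\lambda_i/(c_i+\lambda_i)$. Up to an error of $\vartheta^3R^{O(1)}$, the first sum equals $\vartheta\sum_k\mu_k-\vartheta^2(\sum_{k,i}y_{ki}^2+2\sum_ia_iY_i)$. Let $Z=(\sum_i\sqrt{W_i\lambda_i})^2$. The minimum of the second sum over the $c_i$ is at least $Z/(C+\sum_i\lambda_i)$ by Cauchy--Schwarz, and at most $Z/C$ by taking $c_i\propto\sqrt{W_i\lambda_i}$. Both bounds equal $2\vartheta^2S^2/X$ up to an error of $\vartheta^3R^{O(1)}$, uniformly in $y$.
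\end{Proof}

To bound $Q$ from below, we give each user a multiplier $\tau_k$, called its \emph{threshold}, and define
\begin{align}
G_\tau(Y)=4\sqrt Y+\min\Big\{\sum_k(y_k^2-2\tau_ky_k):\ y\geq0,\ \sum_ky_k=Y\Big\}.
\end{align}
The minimizer is $y_k=(\tau_k-e)^+$, where the \emph{level} $e=e(Y)$ makes the sum equal to $Y$. Every feasible $y$ satisfies
\begin{align}
Q(y)\geq2\sum_k\tau_k\mu_k+\sum_i\big(G_\tau(Y_i)+2a_iY_i\big)-2X+\frac2X(S-X)^2,\label{dual}
\end{align}
with equality if $y_{ki}=(\tau_k-e(Y_i))^+$ for all $k$ and $i$. User $k$ is \emph{active} at $Y$ if $\tau_k>e(Y)$. This happens when $Y$ exceeds a value that we call its \emph{breakpoint}. If $D(Y)$ is the number of active users, then $e'=-1/D(Y)$ between breakpoints, and
\begin{align}
G_\tau'(Y)=2Y^{-1/2}-2e(Y),\qquad G_\tau''(Y)=\frac{2}{D(Y)}-Y^{-3/2}.\label{Gder}
\end{align}
Any breakpoints $B_k$ with minimum $0$ are realized by the thresholds $\tau_k=-\int_0^{B_k}dY/D(Y)$. By (\ref{Gder}), $G_\tau$ is convex where $D(Y)<2Y^{3/2}$ and concave where $D(Y)>2Y^{3/2}$.

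A \emph{gadget} consists of six users whose breakpoints come after those of $D$ earlier users. In the coordinate $w=2Y^{3/2}-D$, it has three \emph{windows} $[Y_j^-,Y_j^+]$, $j=1,2,3$, close to
\begin{align}
[1.3,\ 2.3],\qquad[2.7,\ 4.5],\qquad[5.45,\ 6.25].\label{windows}
\end{align}
Window $j$ contains the breakpoints of two users, which form \emph{pair} $j$. Let $\alpha=(+1,-1,+1)$, and for a function $\phi$ let $\Delta\phi=\sum_j\alpha_j(\phi(Y_j^+)-\phi(Y_j^-))$. The next lemma places the windows and the breakpoints so that the gadget encodes a given number $\gamma$.

\begin{lemma}\label{lem:gadget}
There are absolute constants $\kappa,\rho>0$ and $D_*$ such that, whenever $D\geq D_*$ and $|\gamma D^{8/3}/\kappa-1|\leq\rho$, there is a gadget with the following properties.
\begin{enumerate}
\item In the coordinate $w$, the endpoints are within $0.01$ of (\ref{windows}), and the endpoints and breakpoints are pairwise at least $0.01$ apart.
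\item $\Delta Y=\Delta Y^{-1/2}=0$ and $\Delta\sqrt Y=-\gamma$.
\item $G_\tau$ has the same tangent line at both ends of each window. Inside the window, it exceeds this line by at least $D^{-O(1)}$ times the squared distance to the nearer end.
\end{enumerate}
\end{lemma}

\begin{Proof}
Since $\sqrt Y=(D/2)^{1/3}(1+w/D)^{1/3}$, we consider
\begin{align*}
E(p)=\frac Dp\,\Delta\Big(1+\frac wD\Big)^p=\Delta w+\frac{p-1}{2D}\Delta(w^2)+\frac{(p-1)(p-2)}{6D^2}\Delta(w^3)+\cdots.
\end{align*}
Using divided differences in $p$, let $E_1=E(-\frac13)$, $E_2=2D\,E[-\frac13,\frac23]$ and $E_3=6D^2E[-\frac13,\frac23,\frac13]$. These are analytic in $1/D$ and the six endpoints. At $1/D=0$, they equal $\Delta w$, $\Delta(w^2)$ and $\Delta(w^3)$, whose values at (\ref{windows}) are $0$, $0$ and $20.79$. Their Jacobian there in the three right endpoints is a nonzero multiple of a Vandermonde determinant. Property 2 is equivalent to $E_1=E_2=0$ and $E_3=81\cdot2^{1/3}\gamma D^{8/3}$. We set $\kappa=20.79/(81\cdot2^{1/3})$, keep the left endpoints fixed, and obtain the right endpoints from the implicit function theorem.

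For property 3, let $\nu(w)$ count the breakpoints of the gadget below $w$. By (\ref{Gder}), $G_\tau''=2(w-\nu)/((D+\nu)(D+w))$. Moreover, $dY/dw$ is a constant multiple of $(1+w/D)^{-1/3}$. After rescaling, the two equations for a common tangent are therefore smooth in $1/D$, the endpoints and the breakpoints. At $1/D=0$, they are the equations for a function of $w$ with second derivative $w-\nu(w)$.

In this limit, shift window $j$ by $-2(j-1)$, and denote it by $[p,q]$ and its breakpoints by $w'<w''$. The slope relative to the slope at $p$ is
\begin{align*}
\psi(w)=\tfrac12(w^2-p^2)-(w-w')^+-(w-w'')^+,
\end{align*}
and the equations are $\psi(q)=0$ and $\int_p^q\psi=0$. Direct substitution verifies the solutions
\begin{align*}
\begin{array}{c|ccc}
[p,q]&[1.3,\ 2.3]&[0.7,\ 2.5]&[1.45,\ 2.25]\\ \hline
w',w''&1.4\mp\sqrt{1/150}&1.06\mp0.18&1.51\mp\sqrt{13/7500}
\end{array}
\end{align*}
The Jacobian in $(w',w'')$ is $w'-w''\neq0$, so the implicit function theorem applies again. In each case $\psi>0$ on $(p,w'']$: it is increasing there in the first and third windows, and its only local minimum there in the second is $\psi(1)=0.135$. On $[w'',q]$, $\psi$ is convex, with $\psi(q)=0$ and $\psi'(q)>0$. Thus $\psi$ changes sign once, from positive to negative. As $\psi'(p)>0$ too, $\int_p^w\psi$ is positive inside the window and grows quadratically from both ends. Under small changes of the parameters, the rescaled first derivative changes uniformly little, and so does the second derivative near the ends. Hence this bound and the spacing in property 1 persist for large $D_*$ and small $\rho$.
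\end{Proof}

We now build the instance. Subset sum asks whether some of the positive integers $I_1,\dots,I_M$, $M\geq2$, add up to a given $I\leq\sum_gI_g$. It remains NP-hard when the ratio of the largest to the smallest $I_g$ is below any fixed constant greater than $1$. To see this, start from partition into two parts of equal cardinality \cite[Problem SP12]{GJ79} and add the same large integer to every number. Let $D_g=KM+6(g-1)$, where $K$ is a large constant. We can then choose a rational $\omega\in(0,1]$ of polynomial length such that Lemma~\ref{lem:gadget} applies to $D=D_g$ and $\gamma=\omega I_g$ for every $g$.

There are $d=D_1+6M$ users. The first $D_1$ are \emph{base users}. One of them has breakpoint $0$, and the others have breakpoint $B_0$, where $2B_0^{3/2}=D_1+1$. The remaining users form the $M$ gadgets. Let $\bar\tau$ be the thresholds that realize all these breakpoints.

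There are $n=3M+N$ files. Each window has one \emph{switch} file, with $a_i=-\frac12G_{\bar\tau}'(Y_j^\pm)$, and we call the two ends of the window its \emph{wells}. The other $N$ files are identical \emph{ballast} files. Their only well is $Y_0$, where $2Y_0^{3/2}=d+1$, and $a_i=-\frac12G_{\bar\tau}'(Y_0)$. By (\ref{Gder}), the level at a well $Y$ of file $i$ is
\begin{align}
e=a_i+Y^{-1/2}.\label{level}
\end{align}
Below, $O_*(z)$ and $\Omega_*(z)$ mean at most $M^{O(1)}z$ in absolute value and at least $M^{-O(1)}z$, respectively, with exponents independent of $N$. We take $N$ to be a sufficiently large fixed power of $M$.

The next lemma shows that the wells survive small changes of the thresholds.

\begin{lemma}\label{lem:wells}
There is an absolute constant $c$ such that the following holds whenever $\|\tau-\bar\tau\|_\infty\leq M^{-c}$. Fix a file $i$ and one of its wells. Consider $G_\tau(Y)+2a_iY$ on the set of $Y\geq0$ for which this well is a nearest well of file $i$.
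\begin{enumerate}
\item The function has a unique minimizer $\hat Y$, and exceeds its minimum by $\Omega_*((Y-\hat Y)^2)$.
\item For $\tau=\bar\tau$, $\hat Y$ is the well, and the two wells of a switch give the same minimum.
\item The set of users active at $\hat Y$ does not depend on $\tau$. If $\Theta$ is the sum of their thresholds, then $\hat Y$ and its level $e$ depend only on $\Theta$. The minimum is $V(\Theta)-\sum_{k\ \mathrm{active}}\tau_k^2$, where $V'=2e$ and $V''=O_*(1)$.
\end{enumerate}
\end{lemma}

\begin{Proof}
First let $\tau=\bar\tau$. For $Y>B_0$ outside the windows, and also within distance $\Omega_*(1)$ of each well, we have $2Y^{3/2}-D(Y)\geq0.2$, and so $G_{\bar\tau}''=\Omega_*(1)$. Replacing $G_{\bar\tau}$ by its common tangent on each window gives a convex minorant on $[B_0,\infty)$. The gaps next to the wells have length $\Omega_*(1)$, and all windows lie below $Y_0=O_*(1)$. Together with Lemma~\ref{lem:gadget}, this gives quadratic growth away from the wells of file $i$ on $[B_0,\infty)$. On $[0,B_0]$, only one user is active, and $G_{\bar\tau}$ exceeds its tangent at $B_0$ by
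\begin{align*}
(B_0-Y)^2-2B_0^{-1/2}\big(\sqrt{B_0}-\sqrt Y\big)^2\geq0.
\end{align*}
Thus $G_{\bar\tau}(Y)+2a_iY$ is at least its value at $B_0$ there, and the growth bound extends to all $Y\geq0$.

Changing the thresholds moves $e(Y)$ by at most $M^{-c}$, and $G_\tau'$ by at most $2M^{-c}$. Near the well, the level is at distance $\Omega_*(1)$ from all thresholds. For large $c$, the active set and $G_\tau''$ are therefore unchanged there. Farther away, quadratic growth dominates the change of slope. This proves the first claim. Near the well, with $D$ active users, $e=(\Theta-Y)/D$ and the function equals
\begin{align*}
\frac{(Y-\Theta)^2}{D}+4\sqrt Y+2a_iY-\sum_{k\ \mathrm{active}}\tau_k^2.
\end{align*}
This gives $V'=2e$ and $d\hat Y/d\Theta=2/(DG_\tau''(\hat Y))=O_*(1)$, which proves the third claim.
\end{Proof}

A \emph{pattern} $\xi$ chooses the upper ($+1$) or lower ($-1$) well of every switch. It is \emph{good} if its restriction to every gadget is $\alpha$ or $-\alpha$. Let $n_k$ be the number of files for which user $k$ is active under $\xi$. Base users are active for all files. Pair $j$ is active for the ballast files, for the switches of all later windows, and for its own switch exactly when $\xi_j=+1$. Replacing the term of each file in (\ref{dual}) by its minimum from Lemma~\ref{lem:wells} turns the two sums there into
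\begin{align}
\mathcal L(\xi,\tau)=\sum_k(2\mu_k\tau_k-n_k\tau_k^2)+\sum_iV_i(\Theta_i),
\end{align}
where $V_i$ and $\Theta_i$ refer to the chosen well. The last lemma chooses the budgets so that all good patterns tie and all other patterns cost more.

\begin{lemma}\label{lem:budgets}
There are budgets $\mu_k$, a number $T$, and thresholds $\tau(\xi)=\bar\tau+O_*(1/N)$ for each pattern $\xi$, with the following properties. If $\xi$ is good, then $\mathcal L(\xi,\tau(\xi))=T$, each $\hat Y_i$ is the chosen well, and the flows $(\tau_k(\xi)-e(\hat Y_i))^+$ are feasible for (\ref{Q}). Otherwise, $\mathcal L(\xi,\tau(\xi))\geq T+\Omega_*(1/N)$.
\end{lemma}

\begin{Proof}
The \emph{load} of a user is its total flow. We first compute loads under $\bar\tau$, with every file at its chosen well. By (\ref{level}) and $\Delta Y^{-1/2}=0$, the three levels of a gadget have the same sum under $\alpha$ and $-\alpha$. Changing between these patterns therefore does not affect the load of any earlier user. We give each base user its common load under the good patterns as its budget.

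Now fix a gadget, and let $\xi\in\{\pm1\}^3$ denote its pattern. Write the thresholds of pair $j$ under $\bar\tau$ as $t_j\pm\delta_j$, and let $\ell_j(\xi)$ be the mean of their loads when all later gadgets are in a pattern $\pm\alpha$. Let $e_j^\pm$ be the levels at the wells, $\eta_j=e_j^--e_j^+$ and $z_j=t_j-e_j^+$. By Lemma~\ref{lem:gadget}, $\delta_j$, $z_j$ and $\eta_j-z_j$ are all $\Omega_*(1)$, and $\eta_2=\eta_1+\eta_3$. The description of the active sets gives
\begin{align}
\ell(\xi)=\mathrm{const}+\frac12\sum_j\xi_jR_j,\qquad R_1=(z_1,0,0),\quad R_2=(\eta_2,z_2,0),\quad R_3=(\eta_3,\eta_3,z_3).\label{loads}
\end{align}
Under $\alpha$ and $-\alpha$, the three switches receive the same total flow, since $\Delta Y=0$. They also receive the same total flow from earlier users. Hence $\sum_j\ell_j(\alpha)=\sum_j\ell_j(-\alpha)$. Define $b\in\mathbb R^3$ by
\begin{align}
b_1=\ell_1(\alpha),\qquad b_3=\ell_3(-\alpha),\qquad b_1+b_2+b_3=\sum_j\ell_j(\pm\alpha).\label{bdef}
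\end{align}
Then $b-\ell(\xi)=O_*(1)$ for all $\xi$. Pair $j$ receives the budgets $b_j\pm v_j$, where $v_j$ is chosen below.

For pair $j$, we use thresholds of the form $t_j+\zeta_j\pm v_j/n_j$, where $\zeta_1+\zeta_2+\zeta_3=0$ and $n_j=N+O(M)$ is the number of files for which the pair is active. The six thresholds keep their sum, so no $\Theta_i$ outside the gadget is affected. Hence $\mathcal L$ is a constant plus one term for each gadget, namely
\begin{align}
H(\xi,\zeta)+\sum_j\frac{2v_j^2}{n_j},\qquad H(\xi,\zeta)=\sum_{j=1}^3\Big[4b_j(t_j+\zeta_j)-2n_j(t_j+\zeta_j)^2+V_j(\Theta_j)\Big].\label{H}
\end{align}
Let $\Pi$ be the orthogonal projection onto the plane $\sum_j\zeta_j=0$. By Lemma~\ref{lem:wells}, the gradient of $H$ on this plane at $\zeta=0$ is $4\Pi(b-\ell(\xi))$, and the Hessian is $-4N$ times the identity plus $O_*(1)$ for $\|\zeta\|\leq M^{-c}/2$. We choose $\zeta$ to be the unique stationary point in this disk. It is the maximizer, has size $O_*(1/N)$, and gives the value
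\begin{align}
H^*(\xi)=H(\xi,0)+\frac2N\big\|\Pi(b-\ell(\xi))\big\|^2+O_*(N^{-2}).\label{Hstar}
\end{align}
Since the two wells of each switch tie under $\bar\tau$, the quantity $H(\xi,0)-2\sum_jn_j\delta_j^2$ does not depend on $\xi$. That is, $H(\xi,0)=\mathrm{const}+\sum_j\delta_j^2\xi_j$.

Expand $H^*(\xi)=J_0+\sum_jJ_j\xi_j+\sum_{j<l}J_{jl}\xi_j\xi_l+J_{123}\xi_1\xi_2\xi_3$. By (\ref{loads}) and (\ref{Hstar}), $J_j=\delta_j^2+O_*(1/N)$, $J_{123}=O_*(N^{-2})$ and $J_{jl}=\langle\Pi R_j,R_l\rangle/N+O_*(N^{-2})$. Up to the last error,
\begin{align*}
J_{12}=\frac{z_1(2\eta_2-z_2)}{3N},\qquad J_{13}=\frac{z_1(\eta_3-z_3)}{3N},\qquad J_{23}=\frac{(\eta_3-z_3)(\eta_2+z_2)}{3N}.
\end{align*}
Since $\eta_2=\eta_1+\eta_3$, the numbers $J_{12}-J_{13}$, $J_{12}+J_{23}$ and $J_{23}-J_{13}$ are all $\Omega_*(1/N)$. Flipping one sign of $\alpha$ or $-\alpha$ raises the quadratic part of $H^*$ by twice one of these numbers. All six other patterns arise by one such flip.

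We use $v_j$ to cancel the linear part. Let $n_j^-$ and $n_j^+=n_j^-+1$ be the two values of $n_j$. Then $2v_j^2/n_j=\mathrm{const}-\xi_jv_j^2/(n_j^-n_j^+)$. Choose $v_j>0$ by
\begin{align*}
v_1^2=n_1^-n_1^+J_1,\qquad v_2^2=n_2^-n_2^+(J_2+J_{123}),\qquad v_3^2=n_3^-n_3^+J_3.
\end{align*}
This gives $v_j/n_j=\delta_j+O_*(1/N)$, so the thresholds are within $O_*(1/N)$ of $\bar\tau$. The odd part of the term of the gadget in (\ref{H}) becomes $J_{123}\xi_2(\xi_1\xi_3-1)$. It vanishes at $\pm\alpha$ and is $O_*(N^{-2})$ elsewhere. This proves both claims about the value of $\mathcal L$.

It remains to check the flows of a good pattern. Under $\alpha$, pairs $2$ and $3$ are active for the same files. A shift $\zeta=(0,\zeta_2,-\zeta_2)$ thus changes no $\Theta_i$, leaves every file at its well, and only moves load between these two pairs. By (\ref{bdef}), one such shift, of size $O_*(1/N)$, makes the mean loads equal to $b$. The gradient of $H$ on the plane vanishes there, so this shift is the chosen $\zeta$. Under $-\alpha$, the same argument applies to pairs $1$ and $2$. Finally, the offsets $\pm v_j/n_j$ change the two loads of pair $j$ by exactly $\pm v_j$.
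\end{Proof}

\begin{theorem}\label{thm:hard}
Given an instance of (\ref{multi}) and rational numbers $F_0$ and $\varepsilon>0$ in binary, it is NP-hard to distinguish $F^*>F_0+\varepsilon$ from $F^*<F_0-\varepsilon$. Hence, unless $\mathrm P=\mathrm{NP}$, no algorithm solves (\ref{multi}) to additive error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.
\end{theorem}

\begin{Proof}
Let $S(\xi)$ be the sum over all files of the square roots of the wells chosen by $\xi$. Let $S_0$ be its value when every gadget is in pattern $\alpha$, and set $X=S_0+\omega I$. For a good pattern, Lemma~\ref{lem:gadget} gives
\begin{align*}
S(\xi)-X=\omega\Big(\sum_{g\ \mathrm{in\ pattern}\ -\alpha}I_g-I\Big).
\end{align*}
If the subset sum instance has a solution, then some good pattern has $S(\xi)=X$. Its flows give equality in (\ref{dual}), so $Q^*\leq T-2X$.

Suppose that there is no solution, and let $y$ be feasible. Let $\xi$ choose a well nearest to $Y_i$ for each switch, and apply (\ref{dual}) with $\tau(\xi)$. By Lemma~\ref{lem:wells},
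\begin{align*}
Q(y)\geq\mathcal L(\xi,\tau(\xi))-2X+\Omega_*\Big(\sum_i(Y_i-\hat Y_i)^2\Big)+\frac2X(S-X)^2.
\end{align*}
If $\xi$ is not good, this is at least $T-2X+\Omega_*(1/N)$. If $\xi$ is good, then the $\hat Y_i$ are the wells, which exceed $1$, and so $\omega\leq|S(\xi)-X|\leq|S-X|+\sum_i|Y_i-\hat Y_i|$. Since $n$ and $X$ are polynomial in $M$, both cases give $Q^*\geq T-2X+\Gamma$, where $\Gamma=\omega^2M^{-c'}$ for an absolute constant $c'$.

We finally make the data rational. The endpoints and breakpoints of a gadget are the unique solution, in a fixed box of coordinates, of an algebraic system of fixed size and degree. Each $H^*(\xi)$ is the value of an algebraic problem of fixed size and degree, and it depends on its data with a polynomial Lipschitz constant. First order statements over the reals with a fixed number of variables are decidable in polynomial time \cite{BPR06}. Thus, bisection gives these numbers to $L$ bits in time polynomial in $L$ and the input length. The numbers $a_i,\mu_k,X$ and $T$ follow from them by sums, products, square roots and the one-dimensional minima $V_i$, and are at most $M^{O(1)}$ in absolute value. Also, $X\geq1$, and $\mu_k=\Omega_*(1)$ because every user sends flow $\Omega_*(1)$ to each ballast file. By rescaling the rows of $y$, we see that small changes of $a_i,\mu_k,X$ change $Q^*$ by at most $M^{O(1)}$ times their size. We may therefore round all data to polynomially many bits while changing $Q^*$ and $T-2X$ by at most $\Gamma/16$ each.

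Now apply Lemma~\ref{lem:limit} with a rational $\vartheta$ of polynomial length such that $\vartheta R^c\leq\Gamma/16$. Take $F_0=\vartheta\sum_k\mu_k-\vartheta^2(T-2X+\Gamma/2)$ and $\varepsilon=\vartheta^2\Gamma/4$. Then $F^*>F_0+\varepsilon$ if the subset sum instance has a solution, and $F^*<F_0-\varepsilon$ otherwise.
\end{Proof}

\section{Conclusion and Future Directions}

We studied how far the rate allocations of \cite{BU21} can be improved under Poisson updating. For a fixed number $m$ of serial caches and distinct change rates, alternating maximization from uniform rates can lose a factor of order $n^{m/(m+2)}$, and no more. A one-dimensional search over convex programs recovers the optimum to error $\varepsilon$, for any $m$, in time polynomial in the input length and $\log(1/\varepsilon)$. For one cache and an unbounded number of users, the same guarantee would imply $\mathrm P=\mathrm{NP}$.

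Our reduction uses an exponentially small error and a growing number of users. It does not rule out approximation schemes, or high accuracy algorithms for a fixed number of users. We also have not determined the worst case loss of alternating maximization in the multi-user system, or its loss from a random starting point.

\end{document}
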